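\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\up}[1]{\lceil #1\rceil}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{On the value of Dynkin games with incomplete information: a short proof}
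\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Gr\"un's finite horizon stopping game, in which only one player knows which of finitely many payoffs is in force. The underlying diffusion may degenerate, the data are bounded and Lipschitz, and the payoffs are ordered. We give a short proof of her theorem that the game has a value, and that the value is the unique viscosity solution of a double obstacle problem with a convexity constraint. Rounding stopping times up to a grid reduces the game to a bilinear one, whose value is computed by a single backward recursion. The same recursion gives the dual representation by belief martingales, provided that the Brownian motion remains one when the true scenario is added to the filtration.
\end{abstract}

\section{Introduction}

Two players watch a diffusion up to a time $T$, and either of them may end the game. The payment depends on who stops first and on a scenario $i\in\{1,\dots,I\}$, drawn at the outset with law $p$. The minimizer is told $i$. The maximizer knows only $p$, so the minimizer's decision not to stop carries information.

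This information structure goes back to Aumann and Maschler \cite{AM}, and the stopping game is due to Gr\"un \cite{G}. Her main theorem says that the game has a value in randomized stopping times and characterizes it by a variational PDE (Theorem 3.2 and Corollary 5.4 of \cite{G}; all references are to the arXiv version of July 2012). Her proof follows Cardaliaguet and Rainer \cite{CR1}. It uses one dynamic programming inequality for the upper value and another for the convex conjugate of the lower value. It concludes with a comparison principle, proved by induction over the faces of the simplex as in Cardaliaguet \cite{C1}.

A second proof that the value exists was given by De Angelis, Merkulov and Palczewski \cite{DMP}. Building on Touzi and Vieille \cite{TV}, they apply Sion's theorem to an auxiliary game in continuous time and return to the original game by an approximation based on the general theory of processes. Their result is far more general and provides saddle points, but it does not give the PDE.

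In this paper we prove Gr\"un's theorem, PDE included, under her assumptions. There are three steps.
\begin{enumerate}
\item Because the payoffs are ordered, a player loses only $O(\sqrt\delta)$ by rounding up to a grid of mesh $\delta$ on which the opponent already plays. On a grid the payoff is a continuous bi-affine function on bounded closed convex subsets of $L^2$. So the value exists (Sections 4.1 and 4.2).
\item It is then enough to compute the \emph{upper} value on the grid, which a Snell envelope does in a few lines. The resulting recursion gives the regularity of the value and both viscosity inequalities. We need no convex conjugate, no concatenation of strategies and no topology on strategies in continuous time.
\item Uniqueness follows from one doubling of variables, in which one copy of the simplex is slightly contracted. This replaces the induction over faces, and Lipschitz continuity in $p$ is not needed.
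\end{enumerate}
Beyond textbook probability and analysis we quote two results: the minimax theorem for bi-affine functions and the Crandall--Ishii lemma. Both are stated where they are used. Section 6, which the main theorem does not depend on, derives the dual representation of \cite{G} from the same recursion. There we have to strengthen one condition on the martingale measures, and we show by an example that the weaker condition does not suffice. We do not discuss optimal strategies; see \cite{G,DMP,DPS}.

Several ingredients are borrowed. Time discretization is classical for Dynkin games with complete information, see Kifer \cite{K}. Describing randomized stopping times by their conditional distribution functions in order to use a minimax theorem is the idea of \cite{TV,DMP}. Our recursion is a form of the convex envelope scheme of Cardaliaguet \cite{C2} and Gr\"un \cite{G2}. Ba\v{n}as, Ferrari and Randrianasolo \cite{BFR} prove convergence of such a scheme for the present PDE, relying on \cite{G} for uniqueness and for the link with the game. Here the scheme is identified directly with a game, and the theorem of \cite{G} is deduced from it. We pass to the limit as in Barles and Souganidis \cite{BS}. Related limits of discrete games appear in Gensbittel \cite{Ge}, and the role of points of strict convexity is explicit in Gensbittel and Gr\"un \cite{GG}. In the comparison proof, the strictly convex perturbation comes from \cite{C1,G}, and the contraction adapts Soner's inward shift for state constraints \cite{So}.

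\section{Description of the game}

\subsection{Setup and standing assumptions}

Let $B$ be the canonical $d$-dimensional Brownian motion on $[0,T]$, and let $(\mathcal H_{t,s})_{s\in[t,T]}$ be the augmented filtration that it generates from time $t$ on. The state $X=X^{t,x}$ solves
\[
dX_s=b(s,X_s)\,ds+a(s,X_s)\,dB_s,\qquad X_t=x.
\]
We write $\Delta(I)$ for the simplex of $\R^I$ and $e_i$ for its vertices. Inequalities between vectors are componentwise. The payoffs are given by $f,h:[0,T]\times\R^d\to\R^I$ and $g:\R^d\to\R^I$. Throughout we make the following assumption.

\medskip\noindent
{\bf Assumption (A).} The functions $a,b,f,g,h$ are bounded and Lipschitz continuous, $f\le h$, and $f(T,\cdot)\le g\le h(T,\cdot)$.
\medskip

Put $\bar h(s,\cdot)=h(s,\cdot)$ for $s<T$ and $\bar h(T,\cdot)=g$, so that $f\le\bar h\le h$. If Player 1 stops at $\tau\in[t,T]$ and Player 2 at $\sigma\in[t,T]$, then in scenario $i$ Player 1 pays
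\[
R_i(\tau,\sigma)=f_i(\sigma,X_\sigma)1_{\sigma<\tau}+\bar h_i(\tau,X_\tau)1_{\tau\le\sigma}.
\]
The letter $C$ denotes constants that depend only on $d,I,T$ and the constants in (A).

\subsection{Random stopping times}

\begin{defi}
The set $\cT^r(t)$ of randomized stopping times consists of the jointly measurable maps $(\gamma,\omega)\mapsto\mu(\gamma,\omega)\in[t,T]$ such that $\mu(\gamma,\cdot)$ is an $(\mathcal H_{t,s})$ stopping time for each $\gamma\in[0,1]$.
\end{defi}

Player 1 chooses $\mu=(\mu_i)\in(\cT^r(t))^I$ and Player 2 chooses $\nu\in\cT^r(t)$. Their two parameters $\gamma$ are drawn from the Lebesgue measure $\lambda$, independently of each other and of $B$. The expected payoff is
\[
J(\mu,\nu)=J(t,x,p,\mu,\nu)=\sum_{i=1}^I p_i\,\E[R_i(\mu_i,\nu)].
\]

\section{Value of the game}

On $Q=[0,T]\times\R^d\times\Delta(I)$ the lower and upper values are
\[
V^-=\sup_\nu\inf_\mu J(\mu,\nu)\ \le\ V^+=\inf_\mu\sup_\nu J(\mu,\nu).
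\]
Let $\cL w=\frac12\tr(aa^*D^2_xw)+\ip{b}{D_xw}$. Let $\lambda_{\min}(p,A)$ be the infimum of $\ip{Ae}{e}$ over the unit vectors $e$ in the tangent cone to $\Delta(I)$ at $p$. The equation of \cite{G} is
\begin{equation}\label{pde}
\max\Big\{\min\big\{-(\partial_t+\cL)w,\ w-\ip pf\big\},\ w-\ip ph,\ -\lambda_{\min}(p,D^2_pw)\Big\}=0 .
\end{equation}
We use the notion of solution of \cite[Definitions 3.5 and 3.6]{G}. Test functions $\phi$ are $C^2$ and extrema are relative to $Q$. As usual, it makes no difference whether extrema are required to be strict.

\begin{defi}\label{visc}
A continuous $w:Q\to\R$ is a \emph{subsolution} of \eqref{pde} if, at every local maximum point $(t,x,p)$ of $w-\phi$ with $t<T$ and $p\in\operatorname{Int}\Delta(I)$,
\[
\lambda_{\min}(p,D_p^2\phi)\ge0,\qquad w\le\ip ph,\qquad w>\ip pf\ \Rightarrow\ (\partial_t+\cL)\phi\ge0 .
\]
It is a \emph{supersolution} if, at every local minimum point of $w-\phi$ with $t<T$, $p\in\Delta(I)$ and $\lambda_{\min}(p,D_p^2\phi)>0$,
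\[
w\ge\ip pf,\qquad w<\ip ph\ \Rightarrow\ (\partial_t+\cL)\phi\le0 .
\]
A \emph{viscosity solution} is both.
\end{defi}

\begin{thm}[Gr\"un]\label{main}
Under (A) the game has a value $V=V^+=V^-$. It is bounded, Lipschitz in $(x,p)$, $\frac12$-H\"older in $t$ and convex in $p$. It is the unique bounded continuous viscosity solution of \eqref{pde} with $V(T,x,p)=\ip p{g(x)}$.
\end{thm}

Existence and regularity of $V$ are proved in Section 4, and the solution property in Section 5. Uniqueness follows from the next result, which is proved in the appendix.

\begin{thm}\label{comp}
Assume (A). Let $w_1$ be a bounded continuous subsolution and $w_2$ a bounded continuous supersolution of \eqref{pde}. If $w_1\le w_2$ at time $T$, then $w_1\le w_2$ on $Q$.
\end{thm}

\section{Dynamic programming}

Fix $(t,x,p)\in Q$ and $\delta\in(0,T]$. A \emph{grid} is a sequence $t\le t_0<\dots<t_N=T$ with $t_0-t\le\delta$ and $t_{k+1}-t_k\le\delta$. We abbreviate $X_k=X_{t_k}$ and $\cG_k=\mathcal H_{t,t_k}$. Let $\up s$ be the first grid point in $[s,T]$. Rounding up preserves stopping times.

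\subsection{Rounding}

\begin{lem}\label{round}
For all strategies $\mu,\nu$,
\[
J(\up\mu,\nu)-C\sqrt\delta\ \le\ J(\up\mu,\up\nu)\ \le\ J(\mu,\up\nu)+C\sqrt\delta .
\]
\end{lem}

\begin{proof}
Put $\kappa(s)=C(\delta+|X_{\up s}-X_s|)$. We claim that, path by path,
\begin{equation}\label{path}
R_i(\up\tau,\sigma)-\kappa(\sigma)\ \le\ R_i(\up\tau,\up\sigma)\ \le\ R_i(\tau,\up\sigma)+\kappa(\tau).
\end{equation}
Consider the first inequality. If $\up\tau\le\sigma$, the two payoffs are equal. Otherwise $\up\sigma\le\up\tau$, and rounding replaces $f_i$ at time $\sigma$ by $f_i$ or $\bar h_i\ge f_i$ at time $\up\sigma$. Now consider the second. If $\up\sigma<\tau$ or $\tau=T$, the two payoffs are equal. Otherwise $\up\tau\le\up\sigma$, and rounding replaces $h_i$ at time $\tau$ by $\bar h_i\le h_i$ at time $\up\tau$. Since $f$ and $h$ are Lipschitz, \eqref{path} follows.

For a stopping time $\tau$, It\^o's isometry and the boundedness of $a,b$ give $\E[\kappa(\tau)]\le C\sqrt\delta$. It remains to integrate \eqref{path}.
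\end{proof}

\subsection{Existence of the value}

In the \emph{grid game} both players are restricted to strategies with values in the grid.

\begin{prop}\label{exist}
The grid game has a value $V^\delta$, and
\[
V^\delta-C\sqrt\delta\le V^-\le V^+\le V^\delta+C\sqrt\delta .
\]
In particular $V^-=V^+=:V$.
\end{prop}

\begin{proof}
To grid strategies $\mu,\nu$ associate the survival weights
\[
r_k=\big(p_i\,\lambda\{\gamma:\mu_i(\gamma,\cdot)>t_k\}\big)_{i\le I},\qquad \eta_k=\lambda\{\gamma:\nu(\gamma,\cdot)>t_k\}.
\]
By Fubini's theorem these sequences are $(\cG_k)$-adapted, and
\begin{equation}\label{mono}
p=:r_{-1}\ge r_0\ge\dots\ge r_N=0,\qquad 1=:\eta_{-1}\ge\eta_0\ge\dots\ge\eta_N=0 .
\end{equation}
All adapted sequences satisfying \eqref{mono} arise in this way: take $\nu(\gamma,\cdot)=\min\{t_k:\eta_k\le\gamma\}$ and $\mu_i(\gamma,\cdot)=\min\{t_k:(r_k)_i\le\gamma p_i\}$. Integrating out the two randomizations gives
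\begin{equation}\label{bil}
\begin{aligned}
J(\mu,\nu)&=\E\sum_{k=0}^N(\eta_{k-1}-\eta_k)Z_k,\\
Z_k&=\sum_{j=0}^{k}\ip{r_{j-1}-r_j}{\bar h(t_j,X_j)}+\ip{r_k}{f(t_k,X_k)} .
\end{aligned}
\end{equation}

The minimax theorem \cite{Si} says that $\min\max=\max\min$ for a separately affine and separately continuous function on a product of two nonempty compact convex subsets of Hausdorff topological vector spaces. Here $r$ and $\eta$ range over bounded closed convex subsets of $L^2$ spaces, which are weakly compact. In each variable, \eqref{bil} is affine and norm continuous, hence weakly continuous. So $V^\delta$ exists.

Finally, Lemma \ref{round} gives
\begin{gather*}
V^+\le\inf_\mu\sup_\nu J(\up\mu,\nu)\le V^\delta+C\sqrt\delta,\\
V^-\ge\sup_\nu\inf_\mu J(\mu,\up\nu)\ge V^\delta-C\sqrt\delta.\qedhere
\end{gather*}
\end{proof}

\subsection{The recursion}

For $x\in\R^d$ and $p\in\R^I_+$ set $v_N(x,p)=\ip p{g(x)}$ and, for $k<N$,
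\begin{align}
c_k(x,p)&=\E\big[v_{k+1}(X^{t_k,x}_{t_{k+1}},p)\big],\notag\\
m_k(x,p)&=\max\{\ip p{f(t_k,x)},\ c_k(x,p)\},\notag\\
v_k(x,p)&=\min_{0\le r\le p}\big\{\ip{p-r}{h(t_k,x)}+m_k(x,r)\big\}.\label{rec}
\end{align}
Thus Player 1 stops the mass $p-r$, and Player 2 decides whether to stop against the remaining mass $r$.

By backward induction these functions are bounded by $C\sum_ip_i$ in absolute value, convex and positively homogeneous in $p$, and continuous (write $r_i=\zeta_ip_i$ with $\zeta\in[0,1]^I$). Let $r_k^*(x,p)$ be the minimizer of least norm in \eqref{rec}. It is a Borel function, being the limit as $\epsilon\downarrow0$ of the unique, hence continuous, minimizers obtained by adding $\epsilon|r|^2$.

\begin{prop}\label{dp}
$V^\delta=\E[v_0(X^{t,x}_{t_0},p)]$.
\end{prop}

\begin{proof}
Fix an adapted $r$ as in \eqref{mono}. By \eqref{bil}, Player 2 faces the optimal stopping problem with reward $Z$. Its value is $\E[U_0]$, where $U_N=Z_N$ and $U_k=\max\{Z_k,\E[U_{k+1}|\cG_k]\}$ is the Snell envelope. Put
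\[
Y_k=\sum_{j<k}\ip{r_{j-1}-r_j}{h(t_j,X_j)}+v_k(X_k,r_{k-1}).
\]
Then $Y_N=Z_N$. For $k<N$, the Markov property and \eqref{rec} give
\[
\max\{Z_k,\E[Y_{k+1}|\cG_k]\}=\sum_{j\le k}\ip{r_{j-1}-r_j}{h(t_j,X_j)}+m_k(X_k,r_k)\ \ge\ Y_k .
\]
Hence $U\ge Y$. For the choice $r_k=r_k^*(X_k,r_{k-1})$, $k<N$, equality holds at every step and $U=Y$. So $\min_r\E[U_0]=\E[Y_0]=\E[v_0(X_{t_0},p)]$.
\end{proof}

For $k<N$ put $u_k(x,p)=\min\{\ip p{h(t_k,x)},\,m_k(x,p)\}$. The next lemma shows that $v_k$ is the convex envelope of $u_k$ in $p$.

\begin{lem}\label{split}
Let $k<N$. Then $v_k\le u_k$. Moreover there are $\alpha\in(0,1)$ and $p',p''\in\Delta(I)$, Borel functions of $(x,p)\in\R^d\times\Delta(I)$, such that
\[
p=\alpha p'+(1-\alpha)p'',\qquad v_k(x,p)\ge\alpha u_k(x,p')+(1-\alpha)u_k(x,p'').
\]
\end{lem}

\begin{proof}
The choices $r=0$ and $r=p$ in \eqref{rec} give $v_k\le u_k$. Now let $r=r_k^*(x,p)$. If $r\in\{0,p\}$, take $\alpha=\frac12$ and $p'=p''=p$. Otherwise take $\alpha=\sum_ir_i$, $p'=r/\alpha$ and $p''=(p-r)/(1-\alpha)$. By homogeneity, $v_k(x,p)=\alpha m_k(x,p')+(1-\alpha)\ip{p''}{h(t_k,x)}$.
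\end{proof}

\subsection{Regularity properties}

Propositions \ref{exist} and \ref{dp}, applied with starting time $t_k$ and the grid $t_k<\dots<t_N$, give
\begin{equation}\label{rate}
|V(t_k,\cdot,\cdot)-v_k|\le C\sqrt\delta\quad\text{on }\R^d\times\Delta(I),\qquad k=0,\dots,N.
\end{equation}

\begin{cor}\label{reg}
We have $\ip pf\le V\le\ip ph$ and $V(T,x,p)=\ip p{g(x)}$. The function $V$ is Lipschitz in $(x,p)$, convex in $p$ and $\frac12$-H\"older in $t$.
\end{cor}

\begin{proof}
The bounds hold because either player can stop at once, and the terminal condition is clear. The strategy sets do not depend on $(x,p)$, and $J$ is uniformly Lipschitz in $(x,p)$ because $\E\sup_s|X_s^{t,x}-X_s^{t,y}|\le C|x-y|$. Hence so is $V$. Convexity follows from \eqref{rate} with $t_0=t$ and $\delta\downarrow0$. For $s>t$ take $t_0=s$ and $\delta=s-t$. The two propositions and \eqref{rate} give
\[
|V(t,x,p)-\E[V(s,X^{t,x}_s,p)]|\le C\sqrt{s-t},
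\]
and we conclude with $\E|X^{t,x}_s-x|\le C\sqrt{s-t}$.
\end{proof}

\section{Viscosity solution property}

In this section $\delta=T/N$, $t_k=k\delta$ and $N\to\infty$. We begin with the usual transfer of an extremum from $V$ to the scheme.

\begin{lem}\label{touch}
Let $\Delta'$ be a face of $\Delta(I)$, possibly $\Delta(I)$ itself. Suppose that $V-\phi$ has a local maximum at $\bar z=(\bar t,\bar x,\bar p)$, where $\bar t<T$ and $\bar p\in\Delta'$. Then there are points $(t_k,x,p)\to\bar z$, depending on $N$, such that $v_k(x,p)\to V(\bar z)$, the point $p$ is a local maximizer of $v_k(x,\cdot)-\tilde\phi(t_k,x,\cdot)$ on $\Delta'$, and
\begin{equation}\label{cons}
c_k(x,p)-v_k(x,p)\le\delta\big((\partial_t+\cL)\phi(\bar z)+o(1)\big).
\end{equation}
Here $\tilde\phi$ is a fixed test function with the same first and second derivatives as $\phi$ at $\bar z$. The same holds for minima, with \eqref{cons} reversed.
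\end{lem}

\begin{proof}
Add a constant and $|z-\bar z|^4$ to $\phi$, and cut off to a large constant away from $\bar z$. This gives $\tilde\phi$ with bounded derivatives and $(V-\tilde\phi)(z)\le-\min\{1,|z-\bar z|^4\}$, with equality at $\bar z$. By \eqref{rate} and the continuity of $V$, for large $N$ the function $v_k(x,p)-\tilde\phi(t_k,x,p)$ attains its maximum over $\{0,\dots,N\}\times\R^d\times\Delta'$. For the same reasons the maximizers tend to $\bar z$ and $v_k(x,p)\to V(\bar z)$. In particular $k<N$. By maximality,
\[
c_k(x,p)-v_k(x,p)\le\E\big[\tilde\phi(t_{k+1},X^{t_k,x}_{t_{k+1}},p)\big]-\tilde\phi(t_k,x,p),
\]
and It\^o's formula gives \eqref{cons}. Minima are treated symmetrically.
\end{proof}

\subsection{Subsolution property}

\begin{prop}
$V$ is a subsolution of \eqref{pde}.
\end{prop}

\begin{proof}
Let $V-\phi$ have a local maximum at $\bar z$, with $\bar t<T$ and $\bar p$ interior. The first two conditions in Definition \ref{visc} hold because $V$ is convex in $p$ and $V\le\ip ph$. Suppose that $V>\ip pf$ at $\bar z$, and apply Lemma \ref{touch} with $\Delta'=\Delta(I)$. For large $N$,
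\[
\ip p{f(t_k,x)}<v_k(x,p)\le m_k(x,p).
\]
So $v_k(x,p)\le c_k(x,p)$, and \eqref{cons} gives $(\partial_t+\cL)\phi(\bar z)\ge0$.
\end{proof}

\subsection{Supersolution property}

\begin{prop}
$V$ is a supersolution of \eqref{pde}.
\end{prop}

\begin{proof}
Let $V-\phi$ have a local minimum at $\bar z$, with $\bar t<T$ and $\lambda_{\min}(\bar p,D_p^2\phi(\bar z))>0$. We know that $V\ge\ip pf$. Suppose that $V<\ip ph$ at $\bar z$, and apply Lemma \ref{touch} with the smallest face $\Delta'$ containing $\bar p$. Every direction parallel to $\Delta'$ lies in the tangent cone at $\bar p$. So $D_p^2\tilde\phi$ is positive definite along $\Delta'$ near $\bar z$.

Split $p$ at $(t_k,x,p)$ as in Lemma \ref{split}. Since $\Delta'$ is a face, $p',p''\in\Delta'$. Since $u_k\ge v_k$ and $v_k(x,\cdot)$ is convex, $v_k(x,\cdot)$ is affine on $[p',p'']$. If $p'\ne p''$ and $N$ is large, then $v_k-\tilde\phi$ is strictly concave on this segment near its inner point $p$. That is impossible at a local minimum. Hence $p'=p''=p$ and $v_k(x,p)\ge u_k(x,p)$.

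For large $N$ we also have $v_k(x,p)<\ip p{h(t_k,x)}$. Therefore $v_k(x,p)\ge m_k(x,p)\ge c_k(x,p)$, and the reversed inequality \eqref{cons} gives $(\partial_t+\cL)\phi(\bar z)\le0$.
\end{proof}

Together with Theorem \ref{comp}, this proves Theorem \ref{main}.

\section{Alternative representation}

\subsection{Martingale measures}

As in \cite[Section 6]{G}, enlarge the canonical space by a c\`adl\`ag path $\bp$ with values in $\Delta(I)$, all paths being constant at negative times. Let $(\cF_s)$ be the right-continuous filtration of $(\bp,B)$, completed under the measure at hand.

\begin{defi}\label{meas}
$\mathcal P(t,p)$ is the set of laws $\P$ of $(\bp,B)$ under which
\begin{itemize}
\item[(i)] $\bp$ is a martingale, $\bp_s=p$ for $s<t$, and $\bp_T\in\{e_1,\dots,e_I\}$;
\item[(ii)] $B$ is a Brownian motion for the filtration $(\cF_s\vee\sigma(\bp_T))_s$.
\end{itemize}
\end{defi}

In place of (ii), Definition 6.1 of \cite{G} asks only that $B$ be a Brownian motion independent of $\bp_T$. Remark \ref{ex} explains the change. For $(\cF_s)$ stopping times $\tau,\sigma$ with values in $[t,T]$ let
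\[
J_\P(\tau,\sigma)=\E_\P\big[\ip{\bp_\sigma}{f(\sigma,X_\sigma)}1_{\sigma<\tau}+\ip{\bp_\tau}{\bar h(\tau,X_\tau)}1_{\tau\le\sigma}\,\big|\,\cF_{t-}\big].
\]
All $\P\in\mathcal P(t,p)$ agree on $\cF_{t-}$, so we may define
\[
W^-=\essinf_\P\esssup_\sigma\essinf_\tau J_\P\ \le\ W^+=\essinf_\P\essinf_\tau\esssup_\sigma J_\P .
\]

\subsection{The representation}

\begin{thm}\label{dual}
Under (A), and with $\mathcal P(t,p)$ as in Definition \ref{meas}, we have $W^-=W^+=V(t,x,p)$ almost surely.
\end{thm}

\begin{proof}
Take a grid with $t_0=t$ and write $\pi_k=\bp_{t_k}$. By optional sampling, $J_\P(\tau,\sigma)=\E_\P[\ip{\bp_T}{R(\tau,\sigma)}|\cF_{t-}]$. So by \eqref{path}, a reply to a grid stopping time may be rounded at a cost of at most $C\sqrt\delta$. By \eqref{rate}, it suffices to prove the following two claims, in which all stopping times take values in the grid.

\emph{Step 1: for each $\P$ there is $\sigma$ with $J_\P(\tau,\sigma)\ge v_0(x,p)$ for all $\tau$.} By (i) and (ii),
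\[
\E_\P[\pi_{k+1}|\cF_{t_k},X_{k+1}]=\E_\P[\bp_T|\cF_{t_k},X_{k+1}]=\pi_k .
\]
So $M_k=v_k(X_k,\pi_k)$ satisfies $\E_\P[M_{k+1}|\cF_{t_k}]\ge c_k(X_k,\pi_k)$, by Jensen's inequality. Let $\sigma$ be the first $t_k<T$ with $\ip{\pi_k}{f(t_k,X_k)}\ge c_k(X_k,\pi_k)$, or $T$ if there is none. Since $v_k\le u_k$, the process $M$ is a submartingale up to $\sigma$. It is always at most $\ip\pi{\bar h}$, and it is at most $\ip\pi f$ at $\sigma$ if $\sigma<T$. Hence $J_\P(\tau,\sigma)\ge\E_\P[M_0|\cF_{t-}]\ge v_0(x,p)$.

\emph{Step 2: there are $\P$ and $\tau$ with $J_\P(\tau,\sigma)\le v_0(x,p)$ for all $\sigma$.} We split repeatedly, as in \cite{AM,CR2}, using a fresh uniform variable independent of $B$ at each step. Start from $\pi_{-1}=p$. For $k<N$ apply Lemma \ref{split} at $(X_k,\pi_{k-1})$, and let $\pi_k$ be $p'$ with probability $\alpha$ and $p''$ otherwise. Finally let $\pi_N=e_i$ with probability $(\pi_{N-1})_i$. Let $\bp$ be the corresponding step function and $\P$ the law of $(\bp,B)$. Given all of $B$ and the draws up to time $s$, the vertex $\bp_T$ has law $\bp_s$, which does not involve the increments of $B$ after $s$. This gives (i) and (ii).

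Put $u_N=v_N$ and $M_k=u_k(X_k,\pi_k)$. By Lemma \ref{split}, and by linearity in the last step, $\E_\P[M_{k+1}|\cF_{t_k}]\le c_k(X_k,\pi_k)$ and $\E_\P[M_0|\cF_{t-}]\le v_0(x,p)$. Let $\tau$ be the first $t_k$ with $M_k=\ip{\pi_k}{\bar h(t_k,X_k)}$. Before $\tau$ we have $M_k=m_k(X_k,\pi_k)$. So $M$ is a supermartingale up to $\tau$ and dominates $\ip\pi f$ before $\tau$. Hence $J_\P(\tau,\sigma)\le\E_\P[M_0|\cF_{t-}]\le v_0(x,p)$.
\end{proof}

\begin{rem}\label{ex}
Theorem \ref{dual} fails if (ii) is weakened to ``$B$ is an $(\cF_s)$ Brownian motion independent of $\bp_T$''. Take $d=T=1$, $t=x=0$, $X=B$, $p=(\frac12,\frac12)$ and
\[
f_1=f_2=-1,\qquad h_1(s,y)=-h_2(s,y)=e^{(s-1)/2}\sin y,\qquad g=h(1,\cdot).
\]
Each $h_i(s,B_s)$ is a martingale started at $0$, so the choices $\tau=0$ and $\sigma=1$ show that $V(0,0,p)=0$.

Let $\zeta$ be a fair sign independent of $B$, let $n_s=\E[\sgn\sin B_1|B_s]$, and put $\bp_s=\frac12(1+\zeta n_s,1-\zeta n_s)$. Then (i) and the weakened condition hold. For $0<s<1$, $n_s$ is a nonzero analytic function of $B_s$, so $n_s\neq0$ almost surely. Thus $\zeta$ is $\cF_0$-measurable by right-continuity. Let $\tau=0$ if $\zeta=1$ and $\tau=1$ otherwise. For every $\sigma$ the payoff is $0$ on $\{\zeta=1\}$ and at most $-|\sin B_1|$ on $\{\zeta=-1\}$. So $W^+\le-\frac12\E|\sin B_1|<0$.
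\end{rem}

\section{Appendix: Comparison}

We regard $Q$ as a closed subset of its affine hull and take derivatives there. Let $J^{+}w(z)$ be the set of pairs $(D\phi(z),D^2\phi(z))$ such that $w-\phi$ has a local maximum on $Q$ at $z$. Define $J^-w(z)$ likewise with minima, and let $\bar J^\pm w(z)$ consist of the limits of such pairs along sequences $z_n\to z$. We use the following case of \cite[Theorem 3.2]{CIL}, which holds on any locally compact set.

\medskip\noindent
{\bf Crandall--Ishii lemma.} \emph{Let $u,w$ be continuous on $Q$ and let $\psi$ be $C^2$. Suppose that $u(z)-w(z')-\psi(z,z')$ is maximal on $Q^2$ at $(z,z')$, and put $A=D^2\psi(z,z')$. Then for every $\epsilon>0$ there are symmetric matrices $S,S'$ with}
\[
(D_z\psi,S)\in\bar J^+u(z),\quad(-D_{z'}\psi,S')\in\bar J^-w(z'),\quad \operatorname{diag}(S,-S')\le A+\epsilon A^2 .
\]

\begin{proof}[Proof of Theorem \ref{comp}]
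Let $\rho(t,x)=e^{K(T-t)}(1+|x|^2)$, with $K$ so large that $(\partial_t+\cL)\rho\le-1$. Suppose that $w_1>w_2$ somewhere. Fix $\beta>0$ so small that
\[
u=w_1-\beta\rho,\qquad w=w_2-\beta|p|^2
\]
satisfy $M:=\max_Q(u-w)>0$. Note that $w_1-w_2\ge u-w$, since $\rho\ge1\ge|p|^2$.

\emph{Step 1: Doubling.} For $\epsilon\in(0,1)$ put $\theta=1-\sqrt\epsilon$, $p^0=(\frac1I,\dots,\frac1I)$ and
\[
\Lambda(s,y,q)=(s,y,\theta q+\sqrt\epsilon\,p^0),\qquad\psi(z,z')=\frac{|z-\Lambda z'|^2}{2\epsilon}.
\]
The function $u(z)-w(z')-\psi(z,z')$ attains its maximum $M_\epsilon$ over $Q^2$ at some $z=(t,x,p)$, $z'=(s,y,q)$. Testing it at $(\Lambda z^*,z^*)$, where $z^*$ maximizes $u-w$, shows that $\liminf_{\epsilon\downarrow0}M_\epsilon\ge M$. Hence $\rho(t,x)$ and $\psi(z,z')$ stay bounded, and along a sequence $\epsilon\downarrow0$ both $z$ and $z'$ tend to one point $\hat z$. Since $M_\epsilon+\psi(z,z')\to(u-w)(\hat z)\le M$, we obtain
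\begin{equation}\label{lim}
\psi(z,z')\to0,\qquad (w_1-w_2)(\hat z)\ge M>0 .
\end{equation}
So $t,s<T$ for small $\epsilon$. Moreover $p_i\ge\sqrt\epsilon\,(1/I-\sqrt{2\psi})>0$ for all $i$, so $p$ is interior. The point $q$ may lie on the boundary, which the definition of a supersolution allows.

Let $\Lambda_0$ be the linear part of $\Lambda$ and put $G(\xi,\xi')=\xi-\Lambda_0\xi'$. Then $A=G^*G/\epsilon$ and $GG^*\le2\,\mathrm{Id}$, so $A+\epsilon A^2\le3A$. The lemma gives $S,S'$ with
\begin{equation}\label{mat}
\ip{S\xi}\xi-\ip{S'\xi'}{\xi'}\le\frac3\epsilon|\xi-\Lambda_0\xi'|^2\qquad\text{for all }\xi,\xi'.
\end{equation}

\emph{Step 2: The constraints are inactive.} Since $p$ is interior, the subsolution property gives $S_{pp}\ge0$ and $w_1(z)\le\ip p{h(t,x)}$. Taking $\xi'=(0,0,e)$ and $\xi=\theta\xi'$ in \eqref{mat} gives $S'_{pp}\ge\theta^2S_{pp}\ge0$. The corresponding element of $\bar J^-w_2(z')$ has $p$-block $S'_{pp}+2\beta\,\mathrm{Id}$, which is positive definite. Thus $\lambda_{\min}>0$ along the approximating pairs, and the supersolution conditions apply. In particular $w_2(z')\ge\ip q{f(s,y)}$. By \eqref{lim}, these two obstacle bounds imply, for small $\epsilon$,
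\[
w_1(z)>\ip p{f(t,x)},\qquad w_2(z')<\ip q{h(s,y)} .
\]

\emph{Step 3: Conclusion.} These strict inequalities persist near $z$ and $z'$. So both differential inequalities of Definition \ref{visc} hold:
\begin{align*}
\frac{t-s}\epsilon+\frac{\ip{b(t,x)}{x-y}}\epsilon+\frac12\tr\big(aa^*(t,x)S_{xx}\big)&\ge-\beta(\partial_t+\cL)\rho\ge\beta,\\
\frac{t-s}\epsilon+\frac{\ip{b(s,y)}{x-y}}\epsilon+\frac12\tr\big(aa^*(s,y)S'_{xx}\big)&\le0 .
\end{align*}
Subtract them. Apply \eqref{mat} in the $x$-directions, with $\xi$ and $\xi'$ corresponding columns of $a(t,x)$ and $a(s,y)$, and sum over the columns. As $a$ and $b$ are Lipschitz, we get $\beta\le C\psi(z,z')$. This contradicts \eqref{lim}.
\end{proof}

\end{document}
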